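# Returning to the Leader and Minimax Rates in Linear Prediction: Constraint Sets of Arbitrary Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online linear prediction, follow the leader (FTL) has logarithmic regret if the constraint set is strongly convex and the averages of the loss vectors stay away from zero. We ask what regret is possible under the same condition on the losses when the constraint set is an arbitrary convex body. The answer depends on the modulus of continuity of the map from outer normals to boundary points. For every body, dimension and horizon $n$, our upper and lower bounds differ by a factor $O(\log\log n)$, and no bound based on the modulus can close this gap. The upper bound is attained by an algorithm that restarts gradient descent at the leader and is not told the modulus. On uniformly convex sets it halves the exponent of the best previous bound. We also find, for every body, the limit of the minimax regret divided by $\log n$. This limit is finite only for strongly convex bodies, and on those FTL attains it.

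## 1 Introduction

The worst-case regret of online linear prediction over $n$ rounds is of order $\sqrt n$. Huang, Lattimore, György and Szepesvári (2017) showed that the shape of the constraint set can reduce it considerably. Suppose that the loss vectors have length at most $M$ and that all their running averages have length at least $L>0$. The second requirement is now called the *growth condition*. Their main theorem states that, on a $C^2$ convex body with principal curvatures at least $\lambda>0$, the regret of FTL is at most
$$\frac{2M^2}{\lambda L}(1+\log n).$$
They also proved a lower bound of this order for ellipses. The upper bound says nothing once the curvature vanishes at a single point, and the lower bound does not say how hard a given body is.

This paper keeps the growth condition and removes the assumptions on the body. Let $\omega(\tau)$ be the largest distance between two boundary points whose outer normals make an angle of at most $\tau$, and let $\sigma^2=M^2-L^2$. Our main result is that, apart from the cost of the first round, the minimax regret is
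$$\sum_{t=1}^n\frac{\sigma}{\sqrt t}\,\omega\Big(\frac{\sigma}{L\sqrt t}\Big)$$
up to a factor $O(\log\log n)$. This holds for every convex body, with universal constants. For the usual examples the bounds match up to a constant. In general the factor $\log\log n$ is needed, because two bodies with equivalent moduli can have regrets that differ by this much.

We then determine the logarithmic regime exactly. If $\lambda\ge0$ is the best strong convexity constant of the body, the minimax regret divided by $\log n$ tends to $(M^2-L^2)/(2\lambda L)$. Thus strong convexity is necessary for logarithmic regret. When it holds, FTL has the optimal leading constant.

The closest earlier work is by Kerdreux, d'Aspremont and Pokutta (2021). Under the growth condition, they bound the regret of FTL on $q$-uniformly convex sets by $O(n^{(q-2)/(q-1)})$, which beats $\sqrt n$ only for $q<3$. To our knowledge this is the best previous bound in that setting. Our theorem gives $O(n^{(q-2)/(2q-2)})$. For i.i.d. losses this exponent was obtained by Tsuchiya and Ito (2024) with an extra logarithmic factor, which Mayo (2026) removed for $\ell_q$ balls. The same exponent appears in a planar lower bound of Bhaskara et al. (2020) for learning with hints.

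Molinaro (2020) proved the logarithmic bound for FTL without smoothness of the boundary. Anderson and Leith (2021) proved logarithmic regret for lazy gradient descent on strongly convex sets with i.i.d. losses. That flat faces force regret of order $\sqrt n$ goes back to Abernethy et al. (2009) and Flajolet and Jaillet (2014). The latter also analyze FTL on curved sets when the convex hull of the losses avoids the origin.

## 2 Preliminaries, the growth condition and the minimax regret

Throughout, $\|\cdot\|$ is the Euclidean norm, $d\ge2$, and $\mathcal W\subset\mathbb R^d$ is a convex body of diameter $D>0$. By a convex body we mean a compact convex set, possibly with empty interior. The Euclidean projection onto $\mathcal W$ is $\Pi$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

In round $t$ the learner picks $w_t\in\mathcal W$ and then sees $f_t\in\mathbb R^d$, where $\|f_t\|\le M$. Its regret is
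$$R_n=\sum_{t=1}^n\langle f_t,w_t\rangle-\min_{w\in\mathcal W}\sum_{t=1}^n\langle f_t,w\rangle .$$
Put $S_t=-\sum_{i\le t}f_i$ and $\Theta_t=S_t/t$. Fix $0<L<M$ and let $\sigma=\sqrt{M^2-L^2}$. A loss sequence is *admissible* if $\|\Theta_t\|\ge L$ for all $t\le n$.

The minimax regret $V_n$ is the infimum over learners of the supremum of $R_n$ over admissible sequences. The learner may know $n$, $L$ and $M$. We only consider deterministic learners, since a random prediction can be replaced by its mean.

For $t\ge2$ let $z_t=-f_t-\Theta_{t-1}$, so that $S_t=t\Theta_{t-1}+z_t$. Expanding squares gives
$$t\|\Theta_t\|^2-(t-1)\|\Theta_{t-1}\|^2=\|f_t\|^2-\tfrac{t-1}{t}\|z_t\|^2,$$
and hence
$$\sum_{i=2}^t\frac{i-1}{i}\|z_i\|^2\le t\,(M^2-\|\Theta_t\|^2).\tag{1}$$
On admissible sequences the right-hand side is at most $t\sigma^2$.

### 2.1 Support functions and the modulus of a body

The support function of $\mathcal W$ is $\Phi(\theta)=\max_{w\in\mathcal W}\langle w,\theta\rangle$, and $\partial\Phi(\theta)$ is the set of maximizers. For each $t$ fix a *leader* $v_t\in\partial\Phi(S_t)$. FTL predicts $w_t=v_{t-1}$ for $t\ge2$. Its regret increases in round $t$ by
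$$\langle v_t-v_{t-1},S_t\rangle=\langle v_t-v_{t-1},z_t\rangle-t\langle v_{t-1}-v_t,\Theta_{t-1}\rangle .\tag{2}$$

The *modulus* of $\mathcal W$ is defined for $\tau\ge0$ by
$$\omega(\tau)=\max\{\|v-v'\|:\ v\in\partial\Phi(u),\ v'\in\partial\Phi(u'),\ \|u\|=\|u'\|=1,\ \angle(u,u')\le\tau\}.$$
The maximum exists by compactness. The function $\omega$ is nondecreasing and equals $D$ for $\tau\ge\pi$. Cutting a great-circle arc into equal pieces shows that
$$\omega(a\tau)\le\lceil a\rceil\,\omega(\tau)\qquad(a>0).\tag{3}$$
In particular, $\omega(\tau)>0$ for $\tau>0$. The first part of the next lemma is used for upper bounds and the second for lower bounds.

**Lemma 2.1.**

(a) *Let $S\ne0$, $v\in\partial\Phi(S)$, $w\in\mathcal W$, $\kappa>0$ and $\Delta=\langle v-w,S\rangle$. Then*
$$\sqrt{\Delta^2+\kappa^2\|w-v\|^2}-\Delta\le8\kappa\,\omega(\kappa/\|S\|).$$

(b) *For every $\tau>0$ there are orthonormal vectors $u,e$ with*
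$$\Phi(u+2\tau e)+\Phi(u-2\tau e)-2\Phi(u)\ge\tau\omega(\tau).$$

*Proof.* (a) We may assume $w\ne v$. Let $e=(w-v)/\|w-v\|$ and $B=\kappa\omega(\kappa/\|S\|)$. For $x>0$ take $v'\in\partial\Phi(S+x\kappa e)$. Then $\|v'-v\|\le\omega(\pi x\kappa/\|S\|)$. Indeed, if $x\kappa<\|S\|$, the angle between $S$ and $S+x\kappa e$ is at most $\arcsin(x\kappa/\|S\|)$, and otherwise the right-hand side equals $D$. Also,
$$\langle w,S+x\kappa e\rangle\le\langle v',S+x\kappa e\rangle\le\langle v,S\rangle+x\kappa\langle v',e\rangle .$$
Rearranging and using (3),
$$\kappa\|w-v\|\le\Delta/x+\kappa\|v'-v\|\le\Delta/x+(1+\pi x)B.$$
The infimum over $x$ is $B+2\sqrt{\pi\Delta B}$. Therefore
$$\kappa^2\|w-v\|^2\le5B^2+5\pi\Delta B\le(8B+\Delta)^2-\Delta^2.$$

(b) Let $p_1\in\partial\Phi(u_1)$ and $p_2\in\partial\Phi(u_2)$ attain $\omega(\tau)$, and put $e=(p_2-p_1)/\omega(\tau)$. Since $\langle e,u_1\rangle\le0\le\langle e,u_2\rangle$, a shortest arc from $u_1$ to $u_2$ contains a unit vector $u\perp e$. Choose $i$ with $\angle(u,u_i)\le\tau/2$, and let $v\in\partial\Phi(u)$. Then
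$$\Phi(u)-\langle p_i,u\rangle=\langle v-p_i,u\rangle\le\langle v-p_i,u-u_i\rangle\le\tau\omega(\tau)/2.$$
Since $\langle p_1,u\rangle=\langle p_2,u\rangle$, it follows that
$$\Phi(u+2\tau e)+\Phi(u-2\tau e)\ge\langle p_2,u+2\tau e\rangle+\langle p_1,u-2\tau e\rangle\ge2\Phi(u)+\tau\omega(\tau).\qquad\square$$

The body is *$(\alpha,q)$-uniformly convex* if, for all $x,y\in\mathcal W$ and $\mu\in[0,1]$, it contains the ball with center $\mu x+(1-\mu)y$ and radius $\alpha\mu(1-\mu)\|x-y\|^q$. It is *$\lambda$-strongly convex* if it is $(\lambda/2,2)$-uniformly convex. Maximizing $\langle\cdot,\theta\rangle$ over such a ball, with $x=w$ and $y=v$, and letting $\mu\to0$ gives the standard inequality
$$\langle v-w,\theta\rangle\ge\alpha\|\theta\|\,\|v-w\|^q\qquad(v\in\partial\Phi(\theta),\ w\in\mathcal W).\tag{4}$$

## 3 Non-stochastic analysis of returning to the leader

We begin with the regret of gradient descent started at a leader. The update is the optimistic one of Rakhlin and Sridharan (2013), and the proof uses the smoothed support function, as in Abernethy et al. (2014). The useful feature of the bound is its negative term, which records how far the comparator trailed the leader at the start.

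**Proposition 3.1.** *Let $1\le s<t$ and $\eta>0$. Suppose that $w_i=\Pi\big(v_s+\eta(i\Theta_{i-1}-S_s)\big)$ for $s<i\le t$. Then for every $w\in\mathcal W$,*
$$R_t-R_s\le\langle v_t-w,S_t\rangle+\frac{\|w-v_s\|^2}{2\eta}-\langle v_s-w,S_s\rangle+\frac\eta2\sum_{i=s+1}^t\|z_i\|^2 .$$

*Proof.* Let
$$\Psi(x)=\max_{p\in\mathcal W}\Big\{\langle p,x\rangle-\frac{\|p-v_s\|^2}{2\eta}\Big\}.$$
This function is convex, vanishes at $0$, and has the $\eta$-Lipschitz gradient $\Pi(v_s+\eta x)$. Put $x_i=S_i-S_s$ and $y_i=x_{i-1}+\Theta_{i-1}$. Then $w_i=\nabla\Psi(y_i)$ and $x_i=y_i+z_i$, so
$$\Psi(x_i)\le\Psi(y_i)+\langle w_i,z_i\rangle+\tfrac\eta2\|z_i\|^2,\qquad\Psi(y_i)\le\Psi(x_{i-1})+\langle w_i,\Theta_{i-1}\rangle .$$
Adding these and summing over $s<i\le t$ gives
$$\sum_i\langle w_i,f_i\rangle\le-\Psi(x_t)+\frac\eta2\sum_i\|z_i\|^2.$$
Now use $\Psi(x_t)\ge\langle w,S_t-S_s\rangle-\|w-v_s\|^2/(2\eta)$ and add $\Phi(S_t)-\Phi(S_s)$ to both sides. $\square$

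The right step size depends on how far the leader can move. Our algorithm estimates this from the leaders it has seen. Given a parameter $\rho>0$, define for $k\ge0$ and $s\le t$
$$\kappa_k=2^{1+k/2}\rho,\qquad\Delta_{s,t}=\langle v_s-v_t,S_s\rangle,\qquad b_k(s,t)=\sqrt{\Delta_{s,t}^2+\kappa_k^2\|v_t-v_s\|^2}-\Delta_{s,t}.$$

> **Algorithm 1: Return To the Leader (RTL).**
> Choose $w_1\in\mathcal W$ arbitrarily. At the start of epoch $k=0,1,2,\dots$, set $s=2^k$ and $\beta=0$. For $t=2^k+1,\dots,2^{k+1}$:
>
> 1. Predict $w_t=\Pi\big(v_s+\beta\kappa_k^{-2}(t\Theta_{t-1}-S_s)\big)$.
> 2. Observe $f_t$. Compute $v_t$ and $b=\max\{b_k(s,t),\,b_k(t-1,t)\}$.
> 3. If $b>\beta$, *reset*: set $s\leftarrow t$ and $\beta\leftarrow2b$.

Each round uses one projection and one linear optimization over $\mathcal W$.

**Proposition 3.2.** *Suppose that $\rho^2\ge M^2-\|\Theta_t\|^2$ for all $t\le n$. For $2^k<n$ let $n_k=\min\{2^{k+1},n\}$ and $B_k=\max_{2^k\le s<t\le n_k}b_k(s,t)$. Whatever was predicted in earlier epochs, epoch $k$ of RTL satisfies*
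$$R_{n_k}-R_{2^k}\le6B_k .$$

*Proof.* By (1), the sum of $\|z_i\|^2$ over the epoch is at most $\kappa_k^2$. The resets divide the epoch into phases on which $(s,\beta)$ is constant. Consider a phase consisting of rounds $s+1,\dots,t$. We claim that
$$s\le t'\le t,\quad b_k(s,t')\le\beta\quad\Longrightarrow\quad R_t-R_s\le\beta+\langle v_t-v_{t'},S_t\rangle .\tag{5}$$
The hypothesis says that $\kappa_k^2\|v_{t'}-v_s\|^2\le\beta^2+2\beta\Delta_{s,t'}$. If $\beta>0$, the claim follows from Proposition 3.1 with $w=v_{t'}$ and $\eta=\beta/\kappa_k^2$. If $\beta=0$, then $v_{t'}=v_s$ and all predictions in the phase equal $v_s$, so the claim holds with equality.

If the phase ends without a reset, then $t'=t$ shows that it costs at most $\beta$.

Suppose instead that it ends with a reset to the value $\beta'$. We can take $t'=t-1$, because either $t-1=s$ or there was no reset in round $t-1$. By (2),
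$$\langle v_t-v_{t-1},S_t\rangle\le\kappa_k\|v_t-v_{t-1}\|-\Delta_{t-1,t}\le b_k(t-1,t)\le\beta'/2 .$$
So this phase costs at most $\beta+\beta'/2$.

Each reset at least doubles $\beta$, and $\beta$ never exceeds $2B_k$. The values of $\beta$ in the epoch therefore sum to at most $4B_k$, and the total cost is at most $\frac32\cdot4B_k$. $\square$

### 3.1 Constraint sets with arbitrary curvature

To state the main result, define
$$c_t=\sigma\sqrt t\;\omega\Big(\frac{\sigma}{L\sqrt t}\Big),\qquad\overline U_n=\sum_{t=1}^n\frac{c_t}{t},\qquad\underline U_n=\max_{1\le t\le n}c_t\Big(1+\log\frac nt\Big).$$

**Theorem 3.3.** *For every convex body $\mathcal W\subset\mathbb R^d$, all $0<L<M$ and all $n\ge1$,*
$$\max\Big\{\frac{MD}2,\ \frac{\underline U_n}{2048}\Big\}\le V_n\le MD+384\,\overline U_n .$$
*Moreover, $\overline U_n\le\big(1+\log(1+\log n)\big)\,\underline U_n$. RTL with $\rho=\sigma$ satisfies the upper bound.*

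The learner does not need to know $L$. With $\rho=M$, the proof gives the upper bound with $M$ in place of $\sigma$, for all $L$ simultaneously. By (3), this loses at most a factor $3$ when $L\le M/2$. Since $B_k\le\kappa_kD$, the same algorithm has $R_n\le42MD\sqrt n$ on every sequence, admissible or not.

A learner who knows $\omega$ needs the growth condition only at $t=1,2,4,\dots$. It takes $\rho=M$, starts epoch $k$ with $\beta=8\kappa_k\omega(\kappa_k/\|S_{2^k}\|)$, and never resets. By (5) and Lemma 2.1(a), the epoch then costs at most $\beta$.

*Proof. Upper bound.* On an admissible sequence, Lemma 2.1(a) and (3) give
$$B_k\le8\kappa_k\,\omega\Big(\frac{\kappa_k}{L2^k}\Big)\le32\,c_{2^k}.\tag{6}$$
Since $c_t/t$ is nonincreasing, $c_{2^k}\le2\sum_{2^{k-1}<t\le2^k}c_t/t$. Sum Proposition 3.2 over the epochs and use $R_1\le MD$.

*Comparison of the bounds.* The function $t\mapsto t(1+\log(n/t))$ is nondecreasing on $[1,n]$. Comparing the sum with an integral,
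$$\overline U_n\le\underline U_n\sum_{t=1}^n\frac1{t(1+\log(n/t))}\le\big(1+\log(1+\log n)\big)\,\underline U_n .$$

*Lower bound.* Consider the two constant sequences of length-$M$ vectors parallel to a diameter of $\mathcal W$. Their first-round regrets add up to $MD$, and later rounds cannot reduce the regret. Hence $V_n\ge MD/2$.

For the other bound we use two-valued random losses with an unknown bias, as Huang et al. (2017) did for ellipses. Fix orthonormal vectors $u,e$ and a learner. Under $\mathbb P_x$, let $\xi_1,\xi_2,\dots$ be i.i.d. signs with mean $x\in[-1,1]$, and let
$$f_t=-Lu-\sigma\xi_te .$$
Every such sequence is admissible. Define
$$\phi(x)=\Phi(Lu+\sigma xe),\qquad\mathcal E_t(x)=\phi(x)-\mathbb E_x\langle w_t,Lu+\sigma xe\rangle .$$
By Jensen's inequality, $\mathbb E_xR_n\ge\sum_t\mathcal E_t(x)$. So for any random $X\in[-1,1]$, the learner's worst-case regret is at least
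$$\sum_{t=1}^n\mathbb E\,\mathcal E_t(X).\tag{7}$$
Let $\nu$ be the second derivative of the convex function $\phi$, viewed as a measure. For $y\ge0$ write
$$\phi[a;y]=\phi(a+y)+\phi(a-y)-2\phi(a)=\int(y-|x-a|)_+\,\nu(dx).$$

Fix $m\le n$ and put $h=1/(4\sqrt m)$ and $\tau=\sigma h/(2L)$. Choose $u,e$ by Lemma 2.1(b). Then $\phi[0;h]\ge L\tau\omega(\tau)$. Since $8\tau=\sigma/(L\sqrt m)$, inequality (3) gives
$$\nu\big((-h,h)\big)\ge\frac{\phi[0;h]}h\ge\frac{\sigma\omega(\tau)}2\ge\frac{c_m}{16\sqrt m}.$$
Let $X$ be uniform on $I=(-2h,2h)$, which has length $m^{-1/2}$. Apply parts (b) and (c) of Lemma A.1 in the appendix, keeping only $|a|<h$ and $y\le1/(4\sqrt{\max\{t,m\}})$. This yields
$$\mathbb E\,\mathcal E_t(X)\ge\frac{\sqrt m\;\nu((-h,h))}{64\max\{t,m\}}\ge\frac{c_m}{1024\max\{t,m\}} .$$
Finally,
$$\sum_{t=1}^n\frac1{\max\{t,m\}}\ge1+\log\frac{n+1}{m+1}\ge\frac12\Big(1+\log\frac nm\Big).$$
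Insert these bounds in (7) and maximize over $m$. $\square$

**Example 3.4.** In these examples $\mathcal W$, $L$ and $M$ are fixed and $n\to\infty$.

- If the boundary contains a segment, then $\omega(0)>0$ and $V_n$ is of order $\sqrt n$. Otherwise $\omega(\tau)\to0$ as $\tau\to0$, by compactness, and $V_n=o(\sqrt n)$.

- Let $\mathcal W$ be $(\alpha,q)$-uniformly convex with $q>2$. Adding two instances of (4) gives $2\alpha\|v-v'\|^q\le\langle v-v',u-u'\rangle$ for unit normals $u,u'$. Thus $\omega(\tau)\le(\tau/(2\alpha))^{1/(q-1)}$, and
$$V_n\le MD+768\,\frac{q-1}{q-2}\,\sigma\Big(\frac{\sigma}{2\alpha L}\Big)^{\frac1{q-1}}n^{\frac{q-2}{2(q-1)}} .$$
Uniform convexity in another norm gives the same exponent, with $\alpha$ changed by a factor depending on that norm and on $d$.

- If $\omega(\tau)$ is of order $\tau\log^a(1/\tau)$ near zero, with $a\ge0$, then both bounds are of order $\log^{1+a}n$. For the lower bound take $t=\lceil\sqrt n\,\rceil$.

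FTL cannot achieve the rate in the second example. On the unit $\ell_q$ ball, which is $q$-uniformly convex, take the admissible sequence with $S_t=(Lt,(-1)^t\sigma/2,0,\dots,0)$. The second coordinate of $v_t$ is
$$(-1)^t\Big(\frac{\sigma}{2\|S_t\|_{q/(q-1)}}\Big)^{1/(q-1)}.$$
So in round $t+1$, FTL loses $\Omega(t^{-1/(q-1)})$ against $(1,0,\dots,0)$, and its regret is $\Omega(n^{(q-2)/(q-1)})$. The same leaders show that $\omega(\tau)$ is of order $\tau^{1/(q-1)}$. Hence $V_n$ is of order exactly $n^{(q-2)/(2q-2)}$ on this body.

The next result shows that neither bound in Theorem 3.3 can be improved in general. Its proof is in Appendix A.3.

**Theorem 3.5.**

(a) *For every convex body with modulus $\omega_0$ there is a planar convex body with modulus $\omega\asymp\omega_0$ on which $V_n\asymp MD+\overline U_n$ for all $n$, $L$ and $M$.*

(b) *Let $L=\sigma=1$. For infinitely many $n$ there is a planar convex body on which $V_n\lesssim\log n$ and $\overline U_n\gtrsim\log n\,\log\log n$.*

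Applying (a) to a body from (b) gives two bodies with equivalent moduli whose minimax regrets differ by a factor of order $\log\log n$.

### 3.2 Constraint sets with logarithmic regret

On the scale $\log n$, the minimax regret can be found exactly.

**Theorem 3.6.** *Let $\lambda\ge0$ be the largest number for which $\mathcal W$ is $\lambda$-strongly convex. Then*
$$\lim_{n\to\infty}\frac{V_n}{\log n}=\frac{M^2-L^2}{2\lambda L},$$
*where the limit is infinite if $\lambda=0$. If $\lambda>0$, then on every admissible sequence FTL satisfies*
$$R_n\le MD+\frac{M^2-L^2}{2\lambda L}(2+\log n).$$

By (4) we have $D\le2/\lambda$, and also $2ML+M^2-L^2\le2M^2$. So this bound for FTL never exceeds that of Huang et al. (2017), and its leading constant is smaller by the factor $4M^2/(M^2-L^2)$. The one-step estimate below is theirs. The gain comes from summing it with (1).

*Proof.* Let $\lambda>0$. By (2) and (4),
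$$\langle v_t-v_{t-1},S_t\rangle\le\|v_t-v_{t-1}\|\,\|z_t\|-\frac{\lambda Lt}2\|v_t-v_{t-1}\|^2\le\frac{\|z_t\|^2}{2\lambda Lt}.$$
Put $a_t=\frac{t-1}t\|z_t\|^2$. By (1), the partial sums of $a_2,a_3,\dots$ are at most those of $2\sigma^2,\sigma^2,\sigma^2,\dots$. Summation by parts gives
$$\sum_{t=2}^n\frac{\|z_t\|^2}t=\sum_{t=2}^n\frac{a_t}{t-1}\le\sigma^2(2+\log n).$$
Together with $R_1\le MD$, this proves the bound for FTL.

For the lower bound, allow $\lambda=0$ and fix $0<r<1/\lambda$ and $0<\delta<1/2$. Choose $u,e$ by Lemma A.2, and define $\phi$ and $\nu$ as in the proof of Theorem 3.3. The function $r\sqrt{L^2+\sigma^2x^2}-\phi(x)$ is not convex on $(-\delta,\delta)$. Comparing second derivatives, there is an open interval $I\subset(-\delta,\delta)$ with
$$\frac{\nu(I)}{|I|}\ge\frac{r\sigma^2L^2}{(L^2+\sigma^2\delta^2)^{3/2}} .$$

Let $J_t$ be the right-hand side of Lemma A.1(b), divided by $|I|$. It depends neither on the learner nor on $n$. Taking $X$ uniform on $I$ in (7) gives $V_n\ge\sum_{t\le n}J_t$. Substitute $y=z/\sqrt t$ and let $Z$ be standard normal. Lemma A.1(c) and Fatou's lemma give
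$$\liminf_{t\to\infty}tJ_t\ge\frac1{|I|}\int_I\int_0^\infty2z\,\mathbb P\big(\sqrt{1-a^2}\,Z>z\big)\,dz\,\nu(da)\ge\frac{1-\delta^2}2\cdot\frac{\nu(I)}{|I|}.$$
The last expression is therefore a lower bound for $\liminf V_n/\log n$. Let $\delta\to0$ and then $r\uparrow1/\lambda$. $\square$

## 4 Conclusion

Under the growth condition, the modulus $\omega$ determines the minimax regret of every convex body to within a factor $O(\log\log n)$, and no more precisely in general. On strongly convex bodies FTL is optimal, including its leading constant. On flatter bodies it can be polynomially worse than gradient descent restarted at the leader. We have not found a finer invariant that gives the regret of each individual body up to a constant. It would also be of interest to obtain sharp bounds when the losses are measured in a non-Euclidean norm.

## A Appendix: Technical results

### A.1 A testing lemma for the lower bounds

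We use the notation of the proof of Theorem 3.3. For $y\ge0$ and $|a|+y\le1/2$, let
$$\gamma_t(a,y)=\sum_{\xi\in\{\pm1\}^{t-1}}\min\{\mathbb P_{a-y}(\xi),\mathbb P_{a+y}(\xi)\}.$$
Part (a) below is Le Cam's two-point argument. Part (b) combines it with a decomposition into threshold decisions, familiar from the theory of proper scoring rules (Schervish, 1989).

**Lemma A.1.**

(a) $\mathcal E_t(a-y)+\mathcal E_t(a+y)\ge\gamma_t(a,y)\,\phi[a;y]$.

(b) *For every open interval $I\subset(-1/2,1/2)$,*
$$\int_I\mathcal E_t(x)\,dx\ge\int_I\int_0^{\operatorname{dist}(a,I^c)}y\,\gamma_t(a,y)\,dy\,\nu(da).$$

(c) *If $y\le1/(4\sqrt t)$, then $\gamma_t(a,y)\ge1/2$. For fixed $|a|<1/2$ and $z>0$, and $Z$ standard normal,*
$$\lim_{t\to\infty}\gamma_t(a,z/\sqrt t)=2\,\mathbb P\big(\sqrt{1-a^2}\,Z>z\big).$$

*Proof.* For each value of $(\xi_1,\dots,\xi_{t-1})$, the function $G(x)=\phi(x)-\langle w_t,Lu+\sigma xe\rangle$ is nonnegative and convex, with second derivative $\nu$. Also, $\mathcal E_t(x)=\mathbb E_xG(x)$.

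(a) We have $G(a-y)+G(a+y)=\phi[a;y]+2G(a)\ge\phi[a;y]$. Multiply by the smaller of the two probabilities and sum over the values of the signs.

(b) Let $x_0$ minimize $G$ on $[-1,1]$. Put $\chi(a)=1$ for $a>x_0$ and $\chi(a)=0$ for $a<x_0$. If $x_0\in I$ is an atom of $\nu$, put $\chi(x_0)=G'_+(x_0)/\nu(\{x_0\})$, which lies in $[0,1]$. Otherwise put $\chi(x_0)=0$. Taylor's formula at $x_0$ gives, for $x\in I$,
$$G(x)\ge\int_I\big[\chi(a)(x-a)_++(1-\chi(a))(a-x)_+\big]\,\nu(da).$$
Take $\mathbb E_x$, integrate over $x\in I$, and exchange the integrals. For each $a$, keep only the points $x=a\pm y$ with $y<\operatorname{dist}(a,I^c)$. The claim follows because $\chi(a)$ is a $[0,1]$-valued function of the first $t-1$ signs, so that
$$\mathbb E_{a+y}\chi(a)+\mathbb E_{a-y}(1-\chi(a))\ge\gamma_t(a,y).$$

(c) The relative entropy between the two laws of one sign is at most their $\chi^2$-divergence, which is at most $16y^2/3$. By Pinsker's inequality, $1-\gamma_t(a,y)\le\sqrt{8ty^2/3}$. This is less than $1/2$ when $y\le1/(4\sqrt t)$.

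For the limit, let $\bar\xi$ be the mean of the first $t-1$ signs. The log-likelihood ratio of $\mathbb P_{a+y}$ to $\mathbb P_{a-y}$ is
$$(t-1)\Big(\frac{2y(\bar\xi-a)}{1-a^2}+O(y^3)\Big).$$
It increases with $\bar\xi$ and changes sign at a point $a'=a+O(y^2)$. Thus
$$\gamma_t(a,y)=\mathbb P_{a-y}(\bar\xi>a')+\mathbb P_{a+y}(\bar\xi\le a').$$
With $y=z/\sqrt t$, the central limit theorem for bounded triangular arrays gives the limit. $\square$

### A.2 Bodies that are not strongly convex

The next lemma is a local form of the known description of strongly convex sets as summands of a ball (see Polovinkin, 1996).

**Lemma A.2.** *If $\mathcal W$ is not $(1/r)$-strongly convex, there are orthonormal $u,e$ such that $x\mapsto r\|u+xe\|-\Phi(u+xe)$ is convex on no neighborhood of $0$.*

*Proof.* Let $g=r\|\cdot\|-\Phi$. If $g$ were convex, it would be the support function of a compact convex set $\mathcal K$. Comparing support functions, $w\in\mathcal W$ would hold exactly when $\|w+p\|\le r$ for all $p\in\mathcal K$. Then $\mathcal W$ would be an intersection of balls of radius $r$. Such balls are $(1/r)$-strongly convex, and so are their intersections. Hence $g$ is not convex.

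By continuity, and since $d\ge2$, $g$ fails to be convex on some line that misses the origin. Convexity on a line is a local property, so it fails in every neighborhood of some point $p$ of this line. Let $u=p/\|p\|$, and let $e\perp u$ be a unit vector in the plane spanned by the line.

If $x\mapsto g(u+xe)$ were convex near $0$, its perspective $(s,x)\mapsto s\,g(u+xe/s)=g(su+xe)$ would be convex near $(\|p\|,0)$. This contradicts the choice of $p$. $\square$

### A.3 Proof of Theorem 3.5

**Part (a).** We use a Cantor-type construction and test one digit at a time, as in Assouad's method.

*The body.* Let $\psi$ be the least concave majorant of $\omega_0$ on $(0,\infty)$. It is continuous, nondecreasing, and constant on $[\pi,\infty)$. By (3), $\omega_0(s)\le(1+s/\tau)\omega_0(\tau)$ for all $s,\tau>0$, so $\omega_0\le\psi\le2\omega_0$. By scaling we may assume $\psi(1)=1$, and then $\psi\le\pi$. Define
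$$\tau_j=\inf\{\tau>0:\psi(\tau)\ge3^{-j}\}\qquad(j\ge0).$$
Then $\tau_0\le1$, and concavity gives $\tau_{j+1}\le\tau_j/3$. For $\tau>0$ let $j(\tau)$ be the smallest $j\ge1$ with $\tau_j\le\tau$. We have
$$3^{-j(\tau)}\le\psi(\tau)\le\pi\,3^{1-j(\tau)}.$$

Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $\{-1,0,1\}$. Put $A=\sum_{i\ge1}\zeta_i\tau_i$, so that $|A|\le1/2$. Let $\mathcal W$ be the planar body with support function
$$\Phi(y,x)=\mathbb E|x-Ay| .$$

*Its modulus.* Let $Q(\tau)$ be the supremum of $\mathbb P(A\in I)$ over closed intervals $I$ of length $\tau$. With $j=j(\tau)$,
$$3^{-j}\le Q(\tau)\le2\cdot3^{1-j}.$$
For the first inequality, note that $|A|\le\tau_j/2$ when the first $j$ digits vanish. The second is trivial if $j=1$. If $j\ge2$, then $\tau<\tau_{j-1}$. The $3^{j-1}$ possible values of $\sum_{i<j}\zeta_i\tau_i$ are at least $\tau_{j-1}$ apart, and this sum is within $\tau_{j-1}/2$ of $A$. So at most two of its values are compatible with $A\in I$.

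The subgradients of $\Phi$ at $(y,x)$ are the vectors $\mathbb E[s(A)(-A,1)]$, where $s(a)\in[-1,1]$ equals the sign of $x-ay$ whenever $x\ne ay$. Take two directions at angle at most $\tau$. Their functions $s$ can differ at $a$ only if $(1,a)$ is parallel to a point of the arc between them. Such $a\in[-1/2,1/2]$ lie in an interval of length $2\tau$. Hence $\omega(\tau)\le2\sqrt5\,Q(\tau)$.

Conversely, the directions $(1,a)$ and $(1,a+\tau)$ make an angle of at most $\tau$. They have subgradients whose second coordinates differ by $2\,\mathbb P(A\in[a,a+\tau])$. Hence $\omega(\tau)\ge2Q(\tau)$. Altogether,
$$\omega(\tau)\asymp3^{-j(\tau)}\asymp\omega_0(\tau).\tag{8}$$

*The prior.* Take $u=(1,0)$ and $e=(0,1)$. Then $\phi(x)=\mathbb E|\sigma x-LA|$, and
$$\phi[a;y]=2\,\mathbb E(\sigma y-|\sigma a-LA|)_+ .$$
Put $s_t=\sigma/(4L\sqrt t)$ and $j_t=j(s_t)$, which is nondecreasing in $t$. With independent uniform signs $\epsilon_i$, let
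$$X=\frac L\sigma\sum_{i\ge j_1}\epsilon_i\tau_i .$$
Since $\tau_{j_1}\le s_1$, we have $|X|\le3/8$.

Fix $t$, write $j=j_t$, and condition on all signs except $\epsilon_j$. Then $X=a\pm y$ with $y=L\tau_j/\sigma\le1/(4\sqrt t)$. Consider the event that $\zeta_i=\epsilon_i$ for $j_1\le i<j$ and $\zeta_i=0$ for all other $i\le j$. It has probability $3^{-j}$. Given this event, the mean of $|\sigma a-LA|$ is at most
$$L\sum_{i>j}\tau_i\,\mathbb E|\epsilon_i-\zeta_i|=L\sum_{i>j}\tau_i\le L\tau_j/2 .$$
Therefore $\phi[a;y]\ge L\tau_j3^{-j}$. Parts (a) and (c) of Lemma A.1, together with (7), give
$$V_n\ge\frac L4\sum_{t=1}^n\tau_{j_t}3^{-j_t}.\tag{9}$$

*Comparison with $\overline U_n$.* By (3) and (8), $\overline U_n\asymp L\sum_{t\le n}s_t3^{-j_t}$. The rounds with $j_t=j_n$ contribute at most $2Lns_n3^{-j_n}\asymp c_n$ to this sum, and $c_n\lesssim V_n$ by Theorem 3.3.

For $j<j_n$ let $T_j<n$ be the number of rounds with $j_t\le j$. If $T_j\ge1$, then $s_{T_j}\le\sqrt2\,s_{T_j+1}<\sqrt2\,\tau_j$, and so
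$$\sum_{t:\,j_t=j}s_t\le2T_js_{T_j}\le3T_j\tau_j.$$
By (9), the remaining rounds therefore contribute at most
$$3L\sum_{j<j_n}T_j\tau_j3^{-j}\le3L\sum_{t=1}^n\sum_{j\ge j_t}\tau_j3^{-j}\le6L\sum_{t=1}^n\tau_{j_t}3^{-j_t}\le24V_n .$$
Thus $\overline U_n\lesssim V_n$, and Theorem 3.3 completes the proof of (a).

**Part (b).** Here the flat parts of different scales face different directions, and the environment must pay to travel between them.

*The body.* Let $K$ be a large integer, $N=2^K$ and $n=2^N$. For $1\le m\le K$, let $e_m$ be the unit vector with polar angle $\pi m/K$, and define $\delta_m>0$ by
$$\delta_m^{-2}=2^{N-N/2^m}.$$
Then $\delta_m\le2^{-N/4}$. Let $\Lambda_m$ be the intersection of the two discs of radius $2^m$ centered at $\pm2^m\cos(\delta_m)e_m$. The normals of the two arcs of this lens are the directions within angle $\delta_m$ of $\pm e_m$. Every other direction is maximized at one of its two corners. The modulus of $\Lambda_m$ is at most $2^m\min\{\tau,2\delta_m\}$.

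Let $\mathcal W$ be the Minkowski sum of the unit disc and $\Lambda_1,\dots,\Lambda_K$. Its diameter is $O(1)$.

*The size of $\overline U_n$.* Let $u'$ be a unit vector at angle $\tau\le\delta_m$ from $u=e_m$. The maximizers $v,v'$ over $\mathcal W$ are sums of maximizers over the summands. Each summand contributes a nonnegative amount to $\langle v-v',u-u'\rangle$, and $\Lambda_m$ contributes $2^m\|u-u'\|^2$. Thus $\omega(\tau)\gtrsim2^m\tau$, and $c_t\gtrsim2^m$ for $t\ge\delta_m^{-2}$.

For each $m<K$, the rounds $\delta_m^{-2}\le t<\delta_{m+1}^{-2}$ therefore contribute $\gtrsim2^m\cdot N/2^{m+1}$ to $\overline U_n$. Hence $\overline U_n\gtrsim KN$.

*The learner.* Regret on a Minkowski sum is the sum of the regrets on the summands, so we predict separately on each and add the predictions. For $0\le k<N$ let $\alpha_k$ be the angle between $S_{2^k}$ and $S_{2^{k+1}}$.

On the disc, use Proposition 3.1 throughout epoch $k$, with $s=2^k$, $\eta=2/s$ and $w=v_{2s}$. Here
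$$\langle v_s-w,S_s\rangle=\tfrac12\|S_s\|\,\|w-v_s\|^2,\qquad\|w-v_s\|\ge2\alpha_k/\pi.$$
Using $\|S_s\|\ge s$ and (1), the epoch costs at most $4-2^k\alpha_k^2/\pi^2$.

Call lens $m$ *active* in epoch $k$ if $S_{2^k}$ is within angle $\pi/(4K)$ of $\pm e_m$. On an inactive lens, predict its leader at time $2^k$ throughout the epoch. If $\alpha_k\le\pi/(8K)$, this corner is also the leader at the end of the epoch, and the cost is zero. Otherwise the cost is at most
$$\operatorname{diam}(\Lambda_m)\,\|S_{2^{k+1}}\|\lesssim N2^{-N/4}2^k\lesssim K^2N2^{-N/4}\,2^k\alpha_k^2 .$$
For large $K$, the disc and all inactive lenses together therefore cost at most
$$4-2^k\alpha_k^2/20\tag{10}$$
in epoch $k$.

On an active lens, run epoch $k$ of RTL with $\rho=1$. By Proposition 3.2 and (6), the cost is $\lesssim2^m\min\{1,2^{k/2}\delta_m\}$. For each $m$, these bounds sum to $O(N)$ over all $k<N$. Over $k<N/4$ they sum to $O(N2^{-N/8})$, so in these early epochs all active lenses together cost $O(1)$.

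If at most one lens is ever active in the epochs $k\ge N/4$, the total regret is $O(N)$. Otherwise the direction of $S_{2^k}$ moves by at least $\pi/(2K)$ during these epochs, so $\alpha_k\ge1/(KN)$ for some $k\ge N/4$. By (10), the total regret is then at most
$$O(KN)-\frac{2^{N/4}}{20K^2N^2},$$
which is negative for large $K$. In both cases $R_n\lesssim N$, which proves (b). $\square$
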